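# Critical eigengaps in conditional functional principal components analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional eigenfunction is usually estimated by diagonalizing a smoothed covariance operator. If that operator is $\alpha$-Hölder in the covariate, $\alpha\le1$, the known error bound requires an eigengap larger than about $n^{-\alpha/(2\alpha+1)}$. We ask whether a smaller gap suffices when the $j$th eigenfunction is a smooth, or even constant, function of the covariate. For bounded, conditionally centered, fully observed curves and a uniform covariate, the answer depends on $j$. For $j=1$ the critical gap is $n^{-1/2}$. For $j\ge3$ the exponent $\alpha/(2\alpha+1)$ cannot be improved, even if the eigenfunction is constant and the curves lie in a known space of dimension $j+3$. For a constant second eigenfunction, when only the first $m$ eigenvalues can exceed or approach the second, the critical exponent is $\alpha/(2\alpha+1-1/(m-2))$, provided $m\ge8\alpha+6$ and $m>2+1/(2\alpha)$. We also obtain the minimax rate for $j=1$, and for every $j$ when the gap exceeds a multiple of $(\log n/n)^{\alpha/(2\alpha+1)}$.

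**Keywords:** common principal components, conditional covariance operator, eigengap, minimax lower bound, moment matching, polynomial separation.

## 1 Introduction

Since Dauxois *et al.* (1982), eigenfunctions have mostly been studied in two steps: the covariance operator is estimated, and a perturbation inequality transfers the error to its spectral elements. Cardot (2007) extended this approach to a curve $Y$ observed with a real covariate $X$. The conditional covariance operator

$$\Gamma^x=\sum_{j\ge1}\lambda_j(x)P_j(x),\qquad P_j(x)=v_j(x)\otimes v_j(x),\qquad \lambda_1(x)\ge\lambda_2(x)\ge\cdots,$$

is estimated by kernel smoothing. Suppose that the mean is known, that $x\mapsto\Gamma^x$ is $\alpha$-Hölder, and that $\lambda_j(x)$ is at distance at least $g$ from the other eigenvalues. With the best bandwidth, his Corollary 1 bounds the error on $v_j(x)$ by a multiple of

$$\varepsilon_n/g,\qquad \varepsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}. \tag{1}$$

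This bound ignores the regularity of its target. One mode of variation may be stable while the eigenvalues and the other modes change quickly with $x$. If $v_j$ is constant, all $n$ curves carry information on it, and one would expect an error of order $1/(g\sqrt n)$, hence consistency whenever $g\gg n^{-1/2}$.

We show that this expectation is right for $j=1$ and wrong in general. Put

$$\tau(k)=\frac{\alpha}{2\alpha+1-1/k},\qquad\text{so that}\quad\tau(1)=\frac12,\quad\tau(\infty)=\frac{\alpha}{2\alpha+1}.$$

Let $v_j$ be constant, let the gap be at least $n^{-\tau}$ for all $x$, and suppose that only the first $m$ eigenvalues can exceed or approach $\lambda_j$. Under the assumptions of section 3, uniformly consistent estimation is possible for $\tau<\tau^*$ and impossible for $\tau>\tau^*$, where $\tau^*$ is as follows.

| eigenfunction | $\tau^*$ | restriction |
|---|---|---|
| $j=1$ | $\tau(1)$ | $m\ge2$ |
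| $j=2$ | $\tau(m-2)$ | $m\ge8\alpha+6$, $m>2+1/(2\alpha)$ |
| $j\ge3$ | $\tau(\infty)$ | $m\ge j+3$ |

Above Cardot's threshold, the bound (1) can be improved by a power of $n$. If $P_j$ has smoothness $s\ge1$ and $g$ exceeds a multiple of $\varepsilon_n$, the minimax error is $(ng^2)^{-s/(2s+1)}$, whatever $\alpha$ is. For $j\ge3$ the minimax exponent is therefore discontinuous: the error jumps from a negative power of $n$ to a constant as $\tau$ crosses $\tau(\infty)$.

The obstacle is the ordering. To decide that a given eigenfunction is the $j$th, one must count the eigenvalues above it. This count does not depend on $x$, but below the resolution $\varepsilon_n$ it has to be recovered from averages of polynomials in $\Gamma^x$. A determinant gives its parity, which turns out to be enough for $j=2$. For $j=3$ one must distinguish a count of zero from a count of two, and no polynomial does so.

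Later work on covariate-dependent covariance functions includes Jiang & Wang (2010) and Liebl (2019), who treat discretized curves and assume that the whole covariance is smooth in $x$. Chiou *et al.* (2003) and Jiang *et al.* (2022) keep the whole basis fixed. The obstacle then disappears, since the averaged operator inherits the gap when $v_1,\dots,v_j$ are all constant. Models in which only some eigenvectors are shared go back to Flury (1987), and Wang *et al.* (2021) estimate the shared ones without prescribing their ranks. Without covariates, sharp results on the dependence on $j$ are due to Wahl (2022) and Yan & Yao (2026). We know of no earlier minimax result for a conditional eigenfunction that is smoother than its operator, or of a critical exponent that changes with a fixed index $j$.

Several of our tools are borrowed. Moment matching between priors, and the exponents $\tau(k)$ themselves, appear in the work of Lepski *et al.* (1999) on the $L_k$ norm of a regression function. Spectra with equal power sums are used by Kong & Valiant (2017). That disjoint semialgebraic sets need not be separated by a polynomial is classical (Mostowski, 1976; Bröcker, 1988). The additional difficulty here is that the gap must hold at every $x$. The two priors then live on different connected components of the invertible symmetric matrices, so they cannot be built from disjoint bumps around a common null. We compare dependent priors through the Schwarz lemma instead.

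Section 2 defines the estimators and section 3 states the results. Section 4 presents the two examples behind the impossibility theorem, and section 5 lists what remains open. The remaining proofs are in the appendix.

## 2 Estimating one conditional eigenfunction

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $X$ is uniform on $[0,1]$ and $Y$ takes values in $H=L^2(T)$. We write $\|\cdot\|$ for the norm of $H$ and for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\|F\|_{L^2}^2=\int_0^1\|F(x)\|_2^2\,dx$. The estimators use the parameters $\alpha,s,g,m,\eta$ of the assumptions in section 3. The value $s=\infty$ stands for a constant eigenfunction.

### 2.1 A pilot estimator

Divide $[0,1]$ into about $(n/\log n)^{1/(2\alpha+1)}$ equal cells, and average $Y_i\otimes Y_i$ in each cell over a fixed fraction of the sample. This version $\widetilde\Gamma^x$ of Cardot's estimator satisfies, with probability at least $1-1/n$,

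$$\sup_x\|\widetilde\Gamma^x-\Gamma^x\|_2\le\varepsilon:=C_1\varepsilon_n. \tag{2}$$

### 2.2 The first eigenfunction

Let $\mathcal A$ be the set of paths of rank-one orthogonal projectors that satisfy the smoothness condition (H.4) below. We take $\widehat P\in\mathcal A$ maximizing, up to $1/n$, the explained variance $n^{-1}\sum_i\langle A(X_i)Y_i,Y_i\rangle$. Searching a countable uniformly dense subset makes the choice measurable.

### 2.3 Any eigenfunction, when the pilot resolves the gap

Compute the pilot from half of the sample. If its $j$th gap is below $g/2$ for some $x$, return $0$. Otherwise, omitting $x$, let $\widetilde P$ be its $j$th eigenprojector, $\widetilde Q=I-\widetilde P$ and $\widetilde S=(\widetilde\Gamma-\widetilde\lambda_j)^{-1}\widetilde Q$. With $[E,A]=EA-AE$, define

$$\Phi_x(A,E)=\widetilde P-\widetilde S[E,A]\widetilde P+\widetilde P[E,A]\widetilde S+\widetilde Q(A-\widetilde P)^2\widetilde Q-\widetilde P(A-\widetilde P)^2\widetilde P .$$

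Let $(\psi_l)$ be an orthonormal basis of the piecewise polynomials of degree less than $s$ on $J\asymp(ng^2)^{1/(2s+1)}$ equal cells. For $s=\infty$ use the constants, with $J=1$.

From the other half of the sample form disjoint batches of sizes $n_t=\lfloor n2^{t-t^*-2}\rfloor$, for $t=1,\dots,t^*=\lfloor\log_2n\rfloor-2$. Start from $A_0=\widetilde P$ and, using batch $t$, compute

$$\sum_l\psi_l(x)\,\frac1{n_t}\sum_i\psi_l(X_i)\,\Phi_{X_i}\big(A_{t-1}(X_i),\,Y_i\otimes Y_i-\widetilde\Gamma^{X_i}\big).$$

Let $A_t(x)$ be its projection on the ball $\{A:\|A-\widetilde P(x)\|_2\le1/32\}$. The estimator is $A_{t^*}$.

### 2.4 A constant second eigenfunction, with a smaller gap

Put $D=m-2$ and divide $[0,1]$ into $B=\lceil(100/g)^{1/\alpha}\rceil$ equal bins. Split the sample into equal parts numbered $0,\dots,D+3$. Part $0$ gives the pilot, whose average over bin $b$ is denoted by $\widetilde\Gamma_b$. For $l\ge1$, let $\widehat\Gamma_b^{\,l}$ be the average of $Y_i\otimes Y_i$ over the first $N=\lfloor n/(2(D+4)B)\rfloor$ curves of part $l$ that fall in bin $b$. If any step cannot be carried out, return $0$.

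*Candidates.* As in Wang *et al.* (2021), we screen directions obtained from the pooled covariance. Let $V$ be spanned by the eigenfunctions with eigenvalue at least $\eta/2$ of the average of $Y_i\otimes Y_i$ over part $0$. Then $\dim V\le2/\eta$. Let $\mathcal N$ be a minimal $1/n$-net of the unit sphere of $V$. With $Q_u=I-u\otimes u$, put

$$\widehat q(u)=\frac1B\sum_b\langle Q_u\widehat\Gamma_b^{\,1}u,\;Q_u\widehat\Gamma_b^{\,2}u\rangle,\qquad\kappa=\frac{\log^2n}{N\sqrt B}.$$

A point $u\in\mathcal N$ is a candidate if

$$\widehat q(u)\le2\kappa\qquad\text{and}\qquad\max_b|\langle\widetilde\Gamma_bu,u\rangle-\lambda_2(\widetilde\Gamma_b)|\le3\varepsilon.$$

Let $\mathcal C$ be a maximal family of candidates with pairwise $|\langle u,w\rangle|\le1/2$. Its size is bounded in terms of $\eta$.

*Comparisons.* Fix distinct $u,w\in\mathcal C$. Group the bins into consecutive blocks of between $L$ and $2L$ bins, where $L=\lceil\log^2n/(Ng^2)\rceil$. Let $\widehat\sigma_b$ be the sign of the sum of $\langle\widehat\Gamma_c^{\,3}u,u\rangle-\langle\widehat\Gamma_c^{\,3}w,w\rangle$ over the bins $c$ in the block of $b$. Set $z_b=u$ if $\widehat\sigma_b=1$, and $z_b=w$ otherwise.

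Let $E_b$ be spanned by the first $D$ eigenfunctions of the compression of $\widetilde\Gamma_b$ to $\{u,w\}^\perp$. For an operator $G$, let $S_b(G)$ be the matrix, in this basis, of the compression of $\langle Gz_b,z_b\rangle I-G$ to $E_b$. Put

$$W_b=\big(|S_b(\widetilde\Gamma_b)|+\varepsilon I\big)^{-1/2},\qquad |S|=(S^2)^{1/2}.$$

Let $\widehat d_b$ be the determinant of the matrix whose $l$th column is the $l$th column of $W_bS_b(\widehat\Gamma_b^{\,3+l})W_b$. The statistic

$$Z(u,w)=-\frac1B\sum_b\widehat\sigma_b\,\widehat d_b$$

is antisymmetric in $(u,w)$. We return $u\otimes u$ for the $u\in\mathcal C$ such that $Z(u,w)>0$ for all other $w\in\mathcal C$.

## 3 Consistency and inconsistency properties

Fix $j\ge1$, $0<\alpha\le1$ and $1\le s\le\infty$, and put $\lambda_0=\infty$.

**(H.1)** $X$ is uniform on $[0,1]$, $\|Y\|\le1$ and $\mathbb E(Y\mid X)=0$.

**(H.2)** $\|\Gamma^x-\Gamma^z\|_2\le|x-z|^\alpha$ for all $x,z$.

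**(H.3)** $\min\{\lambda_{j-1}(x)-\lambda_j(x),\ \lambda_j(x)-\lambda_{j+1}(x)\}\ge g$ for all $x$.

**(H.4)** If $s<\infty$, then $P_j$ has $r=\lceil s\rceil-1$ derivatives and $\|P_j^{(r)}(x)-P_j^{(r)}(z)\|_2\le|x-z|^{s-r}$. If $s=\infty$, then $P_j$ is constant.

The last assumption limits the number of eigenvalues that can compete with $\lambda_j$. Here $m>j$ and $0<\eta\le1/(4m)$ are fixed.

**(H.5)** $\lambda_j(x)-\lambda_{m+1}(x)\ge\eta$ for all $x$.

Since $\operatorname{tr}\Gamma^x\le1$, it holds for some $\eta$ as soon as $\inf_x\lambda_j(x)>1/(m+1)$.

Let $R_j(n,g)=\inf_{\widehat P}\sup\mathbb E\|\widehat P-P_j\|_{L^2}^2$, where the supremum is over the laws satisfying (H.1) to (H.4). Let $R_{j,m}(n,g)$ be the same quantity under (H.1) to (H.5). Then $R_{j,m}\le R_j$, and both are nonincreasing in $g$.

**Theorem 1.** *There are positive constants $c,C,C_0,g_0$, depending only on $\alpha,s,j,m$, such that for $n^{-1/2}\le g\le g_0$,*

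$$R_{j,m}(n,g)\ge c\,(ng^2)^{-2s/(2s+1)}.$$

*If in addition $j=1$ or $g\ge C_0\varepsilon_n$, then*

$$R_j(n,g)\le C\,(ng^2)^{-2s/(2s+1)}.$$

*For $s=\infty$ the rate is read as $(ng^2)^{-1}$.*

The next theorem shows that a condition of this kind is needed when $j\ge2$.

**Theorem 2.** *For every $s$, including $s=\infty$, we have $\liminf_nR_{j,m}(n,n^{-\tau})\ge1/2$ in each of the following cases:*

*(a) $j\ge3$, $m\ge j+3$ and $\tau>\tau(\infty)$;*

*(b) $j=2$, $m\ge4$, $m>2+1/(2\alpha)$ and $\tau>\tau(m-2)$.*

*This remains true if $v_j$ is known to be one of two given orthogonal functions and $Y$ is known to lie in a given space, of dimension $j+3$ in case (a) and $m$ in case (b).*

For $j=2$, the estimator of section 2.4 goes below Cardot's threshold.

**Theorem 3.** *Let $s=\infty$, $m\ge4$ and $m>2+1/(2\alpha)$, and put*

$$k=\max\{m-2,\ 4+2(m-2)\tau(\infty)\}.$$

*If $0<\tau<\tau(k)$, then $R_{2,m}(n,n^{-\tau})\to0$.*

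Call $\tau^*$ the *critical exponent* if the minimax risk at $g=n^{-\tau}$ tends to zero for $0<\tau<\tau^*$ and stays away from zero for $\tau>\tau^*$.

**Corollary 1.** *Under (H.1) to (H.5) and for every $s$, the critical exponent is $1/2$ for $j=1$ and $\alpha/(2\alpha+1)$ for $3\le j\le m-3$. For $j=2$ it is $\tau(m-2)$, provided $s=\infty$, $m\ge8\alpha+6$ and $m>2+1/(2\alpha)$.*

*Under (H.1) to (H.4) alone and for every $s$, it is $1/2$ for $j=1$ and $\alpha/(2\alpha+1)$ for all $j\ge2$.*

For instance, with $\alpha=1$, $m=14$ and $s=\infty$, the first three exponents are $1/2$, $12/35$ and $1/3$.

## 4 Two examples

Fix orthonormal functions $e_1,\dots,e_d$, with $d\le m$. For $u\in[-1,1]^d$, let $\phi(u)$ be the symmetric matrix with off-diagonal entries $\frac92u_lu_{l'}$ and diagonal entries $\frac{45}4(u_l^2-\frac13)$. Let $A(x)$ be a small symmetric matrix. Given $X=x$, let $U$ have density $1+\langle A(x),\phi(u)\rangle$ with respect to the uniform law on $[-1,1]^d$, and put $Y=m^{-1/2}\sum_lU_le_l$. The density is even, and the uniform moments $1/3$ and $1/5$ give

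$$\Gamma^x=m^{-1}\big(I_d/3+A(x)\big)\quad\text{on }\operatorname{span}(e_1,\dots,e_d). \tag{3}$$

Thus (H.1) and (H.5) hold for $j\le d$ when $A$ is small enough.

Two random paths $M^0,M^1$ from $[0,\infty)$ to the symmetric $d\times d$ matrices are called *$k$-matched* if:

1. they are bounded and Lipschitz, with deterministic constants;
2. for each path and each integer $b\ge0$, the restrictions to $[0,b]$ and $[b+1,\infty)$ are independent;
3. every polynomial of degree less than $k$ in finitely many values of the path has the same expectation for $M^0$ and $M^1$.

**Proposition 1.** *Let $M^0,M^1$ be $k$-matched and $\tau(k)<\tau<\alpha$. Let $a\asymp n^{-\tau}$, and let $B\asymp n^{\tau/\alpha}$ be an integer. For $\iota=0,1$, let $\mathbb Q^\iota$ be the law of the sample obtained by drawing $M^\iota$ once and then using $A(x)=aM^\iota(Bx)$ in (3). The total variation distance between $\mathbb Q^0$ and $\mathbb Q^1$ tends to zero.*

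We now construct matched paths whose $j$th eigenvalues have a fixed gap and whose $j$th eigenvectors are constant and orthogonal.

### 4.1 The second eigenfunction

Let $D=m-2\ge2$, and define the $D\times D$ matrices

$$\Lambda^0=\operatorname{diag}\Big(\cos\frac{2l\pi}D\Big)_{0\le l<D},\qquad\Lambda^1=\operatorname{diag}\Big(\cos\frac{(2l+1)\pi}D\Big)_{0\le l<D}.$$

Their power sums of order $i<D$ agree, because $\sum_l\cos^i(t+2l\pi/D)$ does not depend on $t$. All their diagonal entries are at most $\cos(\pi/D)$, except for one entry of $\Lambda^0$, which equals $1$.

Let $O_0,O_1,\dots$ be independent and uniform on $SO(D)$. Let $\operatorname{Log}$ be a measurable skew-symmetric logarithm of norm at most $\pi$, and put

$$O(b+t)=\exp\big(t\operatorname{Log}(O_{b+1}O_b^{\top})\big)O_b,\qquad0\le t\le1.$$

Choose $\cos(\pi/D)<\beta_2<\beta_1<1$ and set

$$M^\iota(t)=\operatorname{diag}(\beta_1,\beta_2)\oplus O(t)\Lambda^\iota O(t)^{\top}.$$

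The second eigenvector is $e_1$ for $M^0$ and $e_2$ for $M^1$, with a fixed gap.

These paths are $D$-matched. Conditions 1 and 2 are immediate. For condition 3, let $O'$ be an independent uniform rotation. Replacing every $O_b$ by $O_bO'$ preserves the law of the path and turns $O(t)$ into $O(t)O'$. Given $O(\cdot)$, a polynomial of degree less than $D$ in the new path is a polynomial of degree less than $D$ in $O'\Lambda^\iota O'^{\top}$. Its average over $O'$ is a symmetric polynomial of degree less than $D$ in the diagonal entries of $\Lambda^\iota$. It is therefore a function of the power sums that agree.

### 4.2 The third and later eigenfunctions

Here any number of moments can be matched in a fixed dimension. Consider the planar sets

$$\mathcal U_0=(1,2)\times(0,1),\qquad\mathcal U_1=\big((1,2)\times(-1,0)\big)\cup\big((-6,-5)\times(-1,1)\big).$$

**Lemma 1.** *For every $k$ there are finitely supported probability measures $\pi_0$ on $\mathcal U_0$ and $\pi_1$ on $\mathcal U_1$ with the same moments up to degree $2k$.*

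*Proof.* Map each point to its vector of monomials of degrees $1$ to $2k$. If the lemma fails, the images of $\mathcal U_0$ and $\mathcal U_1$ have disjoint convex hulls. A separating hyperplane gives a nonzero polynomial $f(\xi,\omega)$ with $f\ge0$ on $\mathcal U_0$ and $f\le0$ on $\mathcal U_1$.

Write $f=\omega^rf_r(\xi)+O(\omega^{r+1})$ with $f_r\not\equiv0$. At a point $\xi\in(1,2)$ with $f_r(\xi)\ne0$, the sign of $f$ changes at $\omega=0$, so $r$ is odd. At such a point in $(-6,-5)$ it does not change, so $r$ is even. This is a contradiction. ∎

Draw independent points $(\xi_l,\omega_l)$, $l\ge-1$, from $\pi_\iota$. Define a planar path by

$$\big(\xi(l/3),\,\omega(l/3)\big)=(\xi_{l-1}+\xi_l+\xi_{l+1},\ \omega_l),\qquad l\ge0,$$

and linear interpolation. Its restriction to $[0,b]$ uses only indices up to $3b+1$, and its restriction to $[b+1,\infty)$ uses only indices from $3b+2$ on.

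Let $c\in(0,1)$ be a lower bound for $|\omega|$ on the atoms of $\pi_0$ and $\pi_1$ that have $\xi>0$. Under $\pi_0$ the path stays in $K_0=[c,18]^2$. Under $\pi_1$ it stays in

$$K_1=\{(\xi,\omega)\in[-18,18]^2:\ \min(\xi,\omega)\le-c\}.$$

Indeed, if $\xi_l<0$ or $\xi_{l+1}<0$, then $\xi(t)\le-1$ on $[l/3,(l+1)/3]$. Otherwise $\omega(t)\le-c$ on that interval.

Choose $\delta>0$ with $36\delta^2<c^4$, and let

$$F(\xi,\omega)=\begin{pmatrix}\xi&0&\delta\\0&\omega&\delta\\\delta&\delta&\xi\omega\end{pmatrix},\qquad\det F=\xi^2\omega^2-\delta^2(\xi+\omega).$$

The determinant is positive on $K_0\cup K_1$. This is clear where $\xi+\omega<0$, and elsewhere $|\xi|,|\omega|\ge c$.

On $K_0$ the leading minors are positive, so $F$ is positive definite. At $(-c,-c)$ the upper $2\times2$ block is negative definite, so $F$ has exactly two negative eigenvalues. The same is then true on all of the connected set $K_1$. By compactness, the eigenvalues of $F$ avoid some interval $[-c',c']$ on $K_0\cup K_1$.

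Choose $c'>\beta_1>\dots>\beta_j>-c'$ and set

$$M^\iota(t)=\operatorname{diag}(\beta_1,\dots,\beta_j)\oplus\big(-F(\xi(t),\omega(t))\big).$$

The last block has no eigenvalue above the $\beta_l$ when $\iota=0$, and has two when $\iota=1$. Hence the $j$th eigenvector is $e_j$ for $M^0$ and $e_{j-2}$ for $M^1$, with a fixed gap. The entries of both paths are the same polynomials of degree at most two in the $(\xi_l,\omega_l)$, so the paths are $k$-matched.

## 5 Concluding remarks

The improvement of (1) thus has two parts. Wherever that bound is small, it can be replaced by the rate that corresponds to the smoothness of the eigenfunction itself. The range of usable gaps can be enlarged by a power of $n$ for the first eigenfunction, and for a constant second one under the conditions of Theorem 3, but not for $3\le j\le m-3$.

Some questions remain open. For $j=2$, Theorems 2 and 3 do not meet when $m<8\alpha+6$. We have not determined the critical exponent for $j=2$ under (H.5) when $s$ is finite, or the exact rate when $\tau(\infty)<\tau<\tau(m-2)$. For $j\ge3$, Lemma 1 is qualitative, so the critical gap is located only up to a factor $n^{o(1)}$. Finally, the lower bounds carry over to larger models with an unknown mean or design density, and to noisy discretized versions of the curves, but our estimators do not cover these cases and are not adaptive.

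## Appendix: Proofs

Constants $c,C$ may change from line to line, and all estimates are uniform over the class considered. We use Weyl's inequality $|\lambda_l(G)-\lambda_l(G')|\le\|G-G'\|$. We also use the bound $\|P_j(G')-P_j(G)\|_2\le C\|G-G'\|/g$, valid when the $j$th gap of $G$ is at least $g$ (Bosq, 2000, Lemma 4.3).

A sum of $p$ independent centered Hilbert-valued variables of norm at most $2$ exceeds $t$ in norm with probability at most $2e^{-t^2/(8p)}$ (Pinelis, 1994). Together with (H.2), a Chernoff bound for the cell counts and a union bound, this gives (2).

When $g=n^{-\tau}$, $B\asymp n^{\tau/\alpha}$ and $N\asymp n/B$, put $\theta=\tau/\tau(\infty)-1$. For every real $k\ge1$,

$$Ng^2\asymp n^{-\theta},\qquad B(Ng^2)^k\asymp n^{\tau/\alpha-k\theta}=n^{k(1-\tau/\tau(k))}. \tag{4}$$

### Proof of Theorem 1

*Lower bound.* Use (3) with $d=j+1$ and

$$A(x)=mg\,O_{\vartheta(x)}\operatorname{diag}(j,\dots,1,0)\,O_{\vartheta(x)}^{\top},$$

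where $O_\vartheta$ is the rotation by $\vartheta$ in the plane of $e_j,e_{j+1}$. The gaps equal $g$. For small $g_0$ the densities are at least $1/2$, so the Kullback–Leibler divergence between two such samples is at most $Cng^2\int(\vartheta-\vartheta')^2$. The squared distance between the projectors is $2\sin^2(\vartheta-\vartheta')$.

For finite $s$, take $J=\lceil(ng^2)^{1/(2s+1)}\rceil$ and

$$\vartheta(x)=cJ^{-s}\sum_{l=0}^{J-1}\iota_l\,\psi(Jx-l),\qquad\iota_l\in\{0,1\},$$

where $\psi$ is a nonzero smooth function supported in $(0,1)$. Since $s\ge1$, (H.2) and (H.4) hold for small $c$. Changing one $\iota_l$ gives a divergence at most $Cc^2$ and a squared $L^2$ separation of order $J^{-2s-1}$. Assouad's lemma (Tsybakov, 2009, section 2.7) gives a risk of order at least $J^{-2s}$. For $s=\infty$, compare the constant angles $0$ and $c/(g\sqrt n)$.

*Upper bound for $j=1$.* For a rank-one projector $A=u\otimes u$ we have the usual curvature inequality (see Vu & Lei, 2013),

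$$\langle\Gamma^x,P_1(x)-A\rangle\ge g\big(1-\langle u,v_1(x)\rangle^2\big)=\tfrac g2\|P_1(x)-A\|_2^2.$$

With $F=\widehat P-P_1$, the definition of $\widehat P$ gives

$$\tfrac g2\|F\|_{L^2}^2\le\nu(F)+\tfrac1n,\qquad\nu(F)=\frac1n\sum_i\langle Y_i\otimes Y_i,F(X_i)\rangle-\int\langle\Gamma^x,F(x)\rangle\,dx.$$

Let $\Pi_l$ be the projection on operator-valued piecewise polynomials of degree less than $s$ on $2^l$ equal cells. Let $\nu_l$ be the norm of the linear form $\nu$ on this space. Expanding in a scalar orthonormal basis gives $\mathbb E\nu_l^2\le C2^l/n$. By (H.4), $\sup_x\|F(x)-\Pi_lF(x)\|_2\le C2^{-ls}$. Hence

$$\nu(F)\le\nu_{l_0}\|F\|_{L^2}+C\sum_{l>l_0}2^{-ls}\nu_l.$$

With $J=2^{l_0}$, it follows that

$$\mathbb E\|F\|_{L^2}^2\le\frac{CJ}{ng^2}+CJ^{-s}\Big(\frac J{ng^2}\Big)^{1/2}.$$

Take $J\asymp(ng^2)^{1/(2s+1)}$. For $s=\infty$, $F$ is constant and only the first term appears, with $J=1$.

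*Upper bound for $g\ge C_0\varepsilon_n$.* The loss is bounded, so the failure of (2) contributes $O(1/n)$. Condition on a pilot satisfying (2), and put $E=\Gamma^x-\widetilde\Gamma^x$ and $P=P_j(x)$. For large $C_0$,

$$\|\widetilde S\|\le2/g,\qquad\|E\|\le g/64,\qquad\|P-\widetilde P\|_2\le1/32.$$

Since $[\Gamma^x,P]=0$, we have $[\widetilde\Gamma,P]=-[E,P]$, and therefore $\widetilde QP\widetilde P=-\widetilde S[E,P]\widetilde P$. Expanding $(P-\widetilde P)^2$ gives

$$\widetilde QP\widetilde Q=\widetilde Q(P-\widetilde P)^2\widetilde Q,\qquad\widetilde PP\widetilde P=\widetilde P-\widetilde P(P-\widetilde P)^2\widetilde P.$$

Adding the four blocks shows that $P=\Phi_x(P,E)$. On the ball of radius $1/32$ around $\widetilde P$, the map $\Phi_x(\cdot,E)$ has Lipschitz constant at most $4\|\widetilde S\|\|E\|+4/32\le1/4$.

The map $\Phi_x$ is affine in its second argument. Given the earlier batches and $X_i=x$, the response used at step $t$ thus has mean $\Phi_x(A_{t-1}(x),E)$, and its norm is at most $C/g$. Projection on the ball, which contains $P$, does not increase the error. So $\Delta_t=\mathbb E\|A_t-P_j\|_{L^2}^2$ satisfies

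$$\Delta_t\le\frac{\Delta_{t-1}}{16}+CJ^{-2s}+C\,2^{t^*-t}\frac J{ng^2},$$

where the middle term is absent for $s=\infty$. Iterating gives $\Delta_{t^*}\le C\{n^{-4}+J^{-2s}+J/(ng^2)\}$, with the same convention. This is the stated rate. ∎

### Proof of Proposition 1

Divide $[0,1]$ into $B$ equal bins and put $N=n/B$. Since $\tau<\alpha$, $N$ grows like a power of $n$. With probability tending to one, every bin holds at most $2N$ points. The covariates have the same law under both hypotheses, so we condition on such a design.

For complex $\zeta$, put

$$\ell_b(\zeta)=\prod_{X_i\in\text{bin }b}\big(1+\zeta a\langle M(BX_i),\phi(U_i)\rangle\big),\qquad L_b^\iota(\zeta)=\mathbb E_{M^\iota}\prod_{c\le b}\ell_c(\zeta),$$

with $L_0^\iota=L_{-1}^\iota=1$. Then $L_b^\iota(1)$ is the density of the responses in the first $b$ bins. The ratio $f_b^\iota=L_b^\iota/L_{b-1}^\iota$, evaluated at $\zeta=1$, is the conditional density of bin $b$ given the earlier bins.

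*Good events.* Order the points of bin $b$ by their covariates. Let $G_b$ be the event that all partial sums of the $\phi(U_i)$ in this bin have norm at most $\sqrt N\log n$. Given $M$, these variables are independent and bounded, with means $O(a)$. By (4), $aN=o(\sqrt N)$. Hoeffding's inequality gives

$$\mathbb P(G_b^c\mid M)\le\delta_n:=Cn\,e^{-c\log^2n}.$$

The bound is uniform in $M$, so it also holds under $\mathbb Q^\iota$ given the earlier bins.

On $G_b$, summation by parts and condition 1 give $|\sum_i\langle M(BX_i),\phi(U_i)\rangle|\le C\sqrt N\log n$ for every realization of $M$. Put $\rho=c_0/(a\sqrt N\log n)$, which tends to infinity. For $|\zeta|\le\rho$,

$$|\log\ell_b(\zeta)|\le C|\zeta|a\sqrt N\log n+C|\zeta|^2a^2N.$$

For small $c_0$ it follows that $|\ell_b(\zeta)-1|\le1/10$ on this disc.

*A zero-free disc.* The following induction is of the kind used for lattice gases (see Scott & Sokal, 2005). Work on $G_1\cap\dots\cap G_b$ with $|\zeta|\le\rho$. Expand $\prod_{c\le b}(1+(\ell_c-1))$, and group the terms by the length $r$ of the maximal run of factors $\ell_c-1$ that ends at $b$. Such a run is separated from the remaining factors by one bin, so condition 2 gives

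$$L_b^\iota=L_{b-1}^\iota+\sum_{r=1}^bL_{b-r-1}^\iota\ \mathbb E_{M^\iota}\prod_{c=b-r+1}^b(\ell_c-1).$$

Suppose that $|f_c^\iota-1|\le1/4$ for all $c<b$. Then $L_{b-1}^\iota\ne0$ and $|L_{b-r-1}^\iota/L_{b-1}^\iota|\le2^r$, so

$$|f_b^\iota-1|\le\sum_{r\ge1}5^{-r}=1/4.$$

By induction, $f_b^\iota$ is analytic on the disc and satisfies this bound.

*Comparison.* The coefficient of $\zeta^r$ in $L_b^\iota$ is the expectation of a polynomial of degree $r$ in the path. By condition 3, $f_b^0-f_b^1$ vanishes to order at least $k$ at the origin. The Schwarz lemma gives $|f_b^0(1)-f_b^1(1)|\le\rho^{-k}$.

Now set $\zeta=1$ and integrate over the responses of bin $b$. On $G_1\cap\dots\cap G_{b-1}$,

$$\int_{G_b}\sqrt{f_b^0f_b^1}=\frac12\int_{G_b}(f_b^0+f_b^1)-\frac12\int_{G_b}\Big(\sqrt{f_b^0}-\sqrt{f_b^1}\Big)^2\ge1-\delta_n-\rho^{-2k}.$$

Integrating over the bins in reverse order, the Hellinger affinity of the two laws is at least $(1-\delta_n-\rho^{-2k})^B$. We have $B\delta_n\to0$. Since $\tau>\tau(k)$, (4) also gives

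$$B\rho^{-2k}\le CB(Na^2)^k\log^{2k}n\to0.$$

The affinity tends to one, which proves the proposition. ∎

### Proof of Theorem 2

In case (a), choose an integer $k$ with $\tau(k)<\min(\tau,\alpha)$ and use the paths of section 4.2. In case (b), take $k=m-2$ and use those of section 4.1. Here $\tau(k)<\alpha$ because $k>1/(2\alpha)$. By monotonicity in $g$, we may assume that $\tau(k)<\tau<\alpha$.

Let $g=n^{-\tau}$, and take $a=Cg$ with $C$ large enough for (H.3) to hold in (3). Take $B=\lfloor cg^{-1/\alpha}\rfloor$. For small $c$,

$$\|\Gamma^x-\Gamma^z\|_2\le C'a\min(1,B|x-z|)\le C'aB^\alpha|x-z|^\alpha\le|x-z|^\alpha.$$

For large $n$, every realization of either path thus gives a law satisfying (H.1) to (H.5). The target is a constant projector $P^\iota$ that depends only on $\iota$, and $\|P^0-P^1\|_2^2=2$. Hence

$$\|\widehat P-P^0\|_{L^2}^2+\|\widehat P-P^1\|_{L^2}^2\ge1$$

for every estimator. The maximal risk is at least $\frac12(1-\mathrm{TV}(\mathbb Q^0,\mathbb Q^1))$, and Proposition 1 completes the proof. ∎

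### Proof of Theorem 3

By monotonicity, assume that $\tau(\infty)<\tau<\tau(k)$. Then $\tau<\alpha$, so $N$ grows like a power of $n$. Since $k>4$ and $\tau(k)<2\tau(\infty)$, (4) and the definition of $\varepsilon$ give

$$\varepsilon^2=o(g),\quad g=o(\varepsilon),\quad N\varepsilon^2\to0,\quad\kappa=o(g^2),\quad L=o(B). \tag{5}$$

The loss is bounded, so we may discard events of vanishing probability. We assume (2), and we condition on bin labels in parts $1,\dots,D+3$ that provide $N$ curves per bin.

Let $\Gamma_b$ be the average of $\Gamma^x$ over bin $b$, and write $v=v_2$. The errors $\Xi_b^l=\widehat\Gamma_b^{\,l}-\Gamma_b$ are independent and centered, with $\mathbb E\|\Xi_b^l\|_2^2\le1/N$. By (H.2), $\Gamma_b$ is within $g/100$ of $\Gamma_{b+1}$ and of each $\Gamma^x$ with $x$ in bin $b$. Also, $v$ is an exact eigenfunction of $\Gamma_b$. By Weyl's inequality, its eigenvalue $\mu_b$ is the second one, has gap at least $0.98g$, and satisfies $\lambda_{m+1}(\Gamma_b)\le\mu_b-\eta/2$.

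*Step 1: the candidates.* Put $r_b(u)=Q_u\Gamma_bu$ and $q(u)=B^{-1}\sum_b\|r_b(u)\|^2$. The difference $\widehat q(u)-q(u)$ consists of two terms linear in the errors and one bilinear term.

The net $\mathcal N$ has polynomial size and depends only on part $0$. By Hoeffding's inequality and a union bound, each linear term is at most $\log n\sqrt{q(u)/(NB)}$ in absolute value for all $u\in\mathcal N$. The bilinear term is bounded, uniformly in $u$, by

$$\Big\|\frac1B\sum_b\Xi_b^1\,\Xi_b^2\Big\|_2+\Big\|\frac1B\sum_b\Xi_b^1\otimes\Xi_b^2\Big\|_2.$$

Each of these two norms has second moment at most $1/(BN^2)$. We may therefore assume that

$$|\widehat q(u)-q(u)|\le q(u)/2+\kappa\qquad\text{for all }u\in\mathcal N.$$

Every candidate then satisfies

$$q(u)\le6\kappa,\qquad\max_b|\langle\Gamma_bu,u\rangle-\mu_b|\le5\varepsilon. \tag{6}$$

The function $v$ is an eigenfunction of $\int\Gamma^xdx$ with eigenvalue at least $\eta$. The pooled estimate of this operator has error at most $\log n/\sqrt n$ with probability tending to one. Then $\operatorname{dist}(v,V)\le2\log n/(\eta\sqrt n)$, so some $u_0\in\mathcal N$ has $\|u_0-v\|\le C\log n/\sqrt n$. Since $q(u_0)\le\|u_0-v\|^2=o(\kappa)$ and $\|u_0-v\|=o(\varepsilon)$, the point $u_0$ is a candidate.

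The quantity $\|r_b(u)\|^2$ is the variance of the spectral measure of $u$ for $\Gamma_b$. Hence

$$q(u)\ge(0.98g)^2\langle u,v\rangle^2\big(1-\langle u,v\rangle^2\big).$$

By (5) and (6), every candidate has $|\langle u,v\rangle|$ equal to $o(1)$ or $1-o(1)$. By maximality and separation, exactly one member of $\mathcal C$ is of the second kind. Call it $u$. As $\mathcal C$ has bounded size, it suffices to show that $Z(u,w)>0$ with probability tending to one for each other member $w$. We condition on parts $0,1,2$, and note that $\langle u,w\rangle=o(1)$.

*Step 2: regular bins.* Put $a_b=\langle\Gamma_bu,u\rangle$ and $a_b'=\langle\Gamma_bw,w\rangle$. Call bin $b$ *regular* if $\|r_b(u)\|$ and $\|r_b(w)\|$ are at most $g/\log n$. By (6), the proportion of irregular bins is at most $12\kappa\log^2n/g^2$.

Consider a regular bin. Self-adjointness of $\Gamma_b$ gives $\langle u,w\rangle(a_b-a_b')=o(g)$. The unit vector $w'$ proportional to $w-\langle u,w\rangle u$ therefore satisfies $\|(\Gamma_b-a_b')w'\|=o(g)$. Let $\Gamma_b^\perp$ be the compression of $\Gamma_b$ to $\{u,w\}^\perp$. In operator norm,

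$$\Gamma_b=a_b\,u\otimes u+a_b'\,w'\otimes w'+\Gamma_b^\perp+o(g). \tag{7}$$

From $\langle r_b(u),v\rangle=(\mu_b-a_b)\langle u,v\rangle$ we get $a_b=\mu_b+o(g)$. Weyl's inequality now shows that $a_b'$ and the eigenvalues of $\Gamma_b^\perp$ are all at distance at least $0.9g$ from $a_b$, and that exactly one of these numbers exceeds $a_b$.

Let $\sigma_b=\operatorname{sign}(a_b-a_b')$ and $T_b=\max(a_b,a_b')I-\Gamma_b^\perp$, acting on $\{u,w\}^\perp$. The spectrum of $T_b$ avoids $(-0.9g,0.9g)$. It has one negative eigenvalue if $\sigma_b=1$, and none if $\sigma_b=-1$.

*Step 3: reduction to dimension $D$.* By (6), both $a_b$ and $a_b'$ exceed $\mu_b-\eta/3$. By (7) and the bound on $\lambda_{m+1}(\Gamma_b)$, at most $m-2=D$ eigenvalues of $\Gamma_b^\perp$ do so. Decompose $T_b$ along $E_b$ and its orthogonal complement in $\{u,w\}^\perp$. The compressed pilot is block diagonal in this decomposition, so (2) gives

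$$T_b=\begin{pmatrix}T_{11}&T_{12}\\T_{12}^*&T_{22}\end{pmatrix},\qquad\|T_{12}\|\le\varepsilon,\qquad T_{22}\ge\tfrac\eta4I.$$

For $y=\pm0.8g$, the operator $T_b-y$ has as many negative eigenvalues as $T_b$. So does its Schur complement

$$T_{11}-y-T_{12}(T_{22}-y)^{-1}T_{12}^*=T_{11}-y+O(\varepsilon^2).$$

Since $\varepsilon^2=o(g)$, the matrix $T_{11}$ has no eigenvalue in $(-g/2,g/2)$ and has as many negative eigenvalues as $T_b$. In particular, $-\sigma_b\det T_{11}>0$.

*Step 4: the signs.* Call a block regular if all its bins are regular. In such a block $|a_b-a_b'|\ge0.9g$, while consecutive values of $a_b-a_b'$ differ by at most $g/50$. So $\sigma_b$ is constant on the block. Since $LNg^2\ge\log^2n$, Hoeffding's inequality shows that $\widehat\sigma_b=\sigma_b$ in all regular blocks, with probability tending to one. We condition on part $3$ and assume this. In regular blocks we then have $S_b(\Gamma_b)=T_{11}$.

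The proportion $p_n$ of bins outside regular blocks satisfies

$$p_n\le\frac{24L\kappa\log^2n}{g^2}\le\frac{C\log^6n}{(Ng^2)^2\sqrt B}.$$

Now $\varepsilon/g=n^{\theta\tau(\infty)+o(1)}$ and $k\ge4+2D\tau(\infty)$. By (4),

$$p_n(\varepsilon/g)^D\le n^{-(\tau/\alpha-k\theta)/2+o(1)}\to0. \tag{8}$$

*Step 5: the determinant.* Put $d_b=\det(W_bS_b(\Gamma_b)W_b)$. In every bin, $\|S_b(\Gamma_b)-S_b(\widetilde\Gamma_b)\|\le2\varepsilon$. Hence $\|W_bS_b(\Gamma_b)W_b\|\le3$ and $|d_b|\le3^D$.

In a regular block, the singular values $y_1,\dots,y_D$ of $S_b(\Gamma_b)$ are at least $g/2$, and those of $S_b(\widetilde\Gamma_b)$ differ from them by at most $2\varepsilon$. By Step 3,

$$-\widehat\sigma_bd_b\ge\prod_{l=1}^D\frac{y_l}{y_l+3\varepsilon}\ge\Big(\frac g{7\varepsilon}\Big)^D.$$

The columns defining $\widehat d_b$ are independent and unbiased, so $\mathbb E\widehat d_b=d_b$. With (8), this gives

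$$\mathbb EZ(u,w)\ge(1-p_n)\Big(\frac g{7\varepsilon}\Big)^D-3^Dp_n\ge c\,(g/\varepsilon)^D.$$

Hadamard's inequality, the independence of the columns and (5) give

$$\mathbb E\,\widehat d_b^{\,2}\le\Big(9+\frac4{N\varepsilon^2}\Big)^D\le C(N\varepsilon^2)^{-D}.$$

The bins are independent, so

$$\frac{\operatorname{var}Z(u,w)}{(\mathbb EZ(u,w))^2}\le\frac C{B(Ng^2)^D}.$$

This tends to zero by (4), because $\tau<\tau(k)\le\tau(D)$. By Chebyshev's inequality, the estimator returns $u\otimes u$ with probability tending to one, and $\|u\otimes u-P_2\|_2=o(1)$. ∎

### Proof of Corollary 1

For $j=1$, apply Theorem 1, and use monotonicity in $g$ when $\tau>1/2$. For $j\ge3$, combine Theorem 1 with Theorem 2(a). For $j=2$, the inequality $m-2\ge4+2(m-2)\tau(\infty)$ is equivalent to $m\ge8\alpha+6$, and Theorems 2(b) and 3 then match.

Without (H.5), the upper bounds of Theorem 1 still apply, and $R_j\ge R_{j,m}$ for every $m>j$. For $j=2$, let $m\to\infty$, so that $\tau(m-2)\downarrow\tau(\infty)$. ∎
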